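\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,mathrsfs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathds 1}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\dv}{\operatorname{div}}
\def\O{\Omega}
\def\n{\nabla}
\def\e{\varepsilon}
\def\QQ{\mathcal Q}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{definition}\newtheorem{remark}[proposition]{Remark}

\begin{document}
\title{Uniqueness and quantitative stability of optimal potentials\\ in convex planar domains, in the survival regime\\ \&\\ Application to the turnpike property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimisation of the first Dirichlet eigenvalue of $-\Delta-V$ under the constraints $0\le V\le1$ and $\int_\O V=V_0$. We assume that $\O$ is a bounded convex planar domain and that the optimal eigenvalue is non-positive, which in ecological terms means that the resources suffice to prevent decay. We prove that the optimal potential is unique, that it is the characteristic function of a smooth Jordan domain, and that it satisfies a quadratic stability inequality in $L^1$. No regularity or non-degeneracy assumption is made. In particular, the Cantrell--Cosner optimal habitat problem with Dirichlet conditions has exactly one solution in every bounded convex planar domain, for all values of its parameters. In the same setting, we show that the least mass needed to reach a given non-positive eigenvalue is convex under Minkowski addition of domains, and that optimal bilinear controls of the heat equation have an integral turnpike consisting of a single set. The proof treats the domain as an additional unknown and rests on a new integral identity for the linearised free boundary problem.
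\end{abstract}

\section{Introduction}
\subsection{General setting and structure of the article}

Let $\O$ be a bounded domain and $V_0\in(0;|\O|)$. Denote by $\lambda(V)$ the first Dirichlet eigenvalue of $-\Delta-V$, and consider
\begin{equation}\label{P}\tag{$\mathbf P_\lambda$}
\overline\lambda:=\min_{V\in\mathcal M}\lambda(V),\qquad \mathcal M:=\Big\{0\le V\le1,\ \int_\O V=V_0\Big\}.
\end{equation}
If $V$ is a distribution of resources, then $-\lambda(V)$ is the growth rate of a population that diffuses in $\O$.

\paragraph{Quantitative estimates and the turnpike property}
Mazari and Ruiz-Balet \cite{MRB} bound $\lambda(V)-\overline\lambda$ from below by the squared $L^1$ distance to the set of minimisers. They deduce that optimal time-dependent controls stay near this set. Their results are conditional: all optimal sets are assumed to be regular and to have a coercive shape Hessian. Moreover, the turnpike is a set of minimisers which may contain several points. Coercivity has been verified in the ball \cite{Maz} and when $V_0$ is close to $|\O|$ \cite{CMP}. Our aim is to obtain regularity, coercivity and uniqueness from the geometry of $\O$, outside any symmetric or perturbative situation.

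\paragraph{Uniqueness of optimal sets}
Chanillo, Grieser, Imai, Kurata and Ohnishi \cite{CGIKO} proved uniqueness in balls, showed that it fails in some annuli and dumbbells, and raised the question of convex domains. Chanillo and Kenig \cite{CK} proved a weak form of uniqueness, for the level that defines the optimal set, for almost every volume. The regularity of planar composite membranes is due to Chanillo, Kenig and To \cite{CKT}.

The sign of $\overline\lambda$ separates two models. The case $\overline\lambda>0$ corresponds to a membrane made of two materials of positive density. The case $\overline\lambda\le0$, treated here, contains the problem of Cantrell and Cosner \cite{CC} on the best arrangement of a favourable region in a hostile environment. We refer to \cite{LLNP} for this problem, and to \cite{FV} for the shape of optimal sets of small volume. To our knowledge, neither uniqueness nor connectedness was known for a general convex domain and a general volume.

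\paragraph{Semilinear equations in convex planar domains}
Lin \cite{Lin} proved the uniqueness of least energy solutions of the Lane--Emden equation in convex planar domains. This was recently extended to all positive solutions \cite{BCDT,CLPZZ}. For energy-maximising vortex patches, finiteness results are obtained in \cite{CWW}. All these equations have a scaling symmetry, which the Euler--Lagrange equation of \eqref{P} lacks. We borrow from \cite{BCDT} the idea of comparing a given solution with a ground state that has the same boundary flux measure on another convex domain. Variational problems of this Minkowski type go back to Jerison \cite{Jer}. What replaces the scaling symmetry is Proposition \ref{Pr:Key}.

\paragraph{Structure of the article}
\begin{itemize}
\item Subsection \ref{Su:Main} states the results.
\item Section \ref{Se:Uniq} proves Theorems \ref{Th:Uniq} and \ref{Th:BM}.
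\item Section \ref{Se:Quanti} proves Theorems \ref{Th:Quanti} and \ref{Th:Turnpike}.
\item The Appendix contains the proofs of three technical lemmas.
\end{itemize}

\subsection{Presentation of the problems and main results}\label{Su:Main}
\subsubsection{The spectral optimisation problem}
We work under the assumption
\begin{equation}\label{S}\tag{$\mathbf S$}
\O\subset\R^2\text{ is bounded, open and convex, and }\overline\lambda\le0.
\end{equation}

\begin{theorem}\label{Th:Uniq}
Assume \eqref{S}. Then \eqref{P} has exactly one solution. It has the form $\one_{E^*}$, where $E^*\Subset\O$ is bounded by a $\mathscr C^\infty$ Jordan curve.
\end{theorem}

Let $\lambda^D(\O)$ be the first Dirichlet eigenvalue of $-\Delta$. When $\lambda^D(\O)<1+\lambda$, let $A_\lambda(\O)$ be the least value of $\int_\O V$ among the potentials $0\le V\le1$ such that $\lambda(V)\le\lambda$.

\begin{theorem}\label{Th:BM}
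Let $\lambda\in(-1;0]$, and let $\O_0,\O_1$ be bounded convex planar domains with $\lambda^D(\O_i)<1+\lambda$. Then for all $s\in[0;1]$,
$$A_\lambda\big((1-s)\O_0+s\O_1\big)\le(1-s)A_\lambda(\O_0)+sA_\lambda(\O_1).$$
\end{theorem}

\begin{theorem}\label{Th:Quanti}
Assume \eqref{S}. There is $C=C(\O,V_0)>0$ such that
$$\forall V\in\mathcal M,\qquad \lambda(V)-\overline\lambda\ge C\Vert V-\one_{E^*}\Vert_{L^1}^2.$$
\end{theorem}

\begin{remark}[On Assumption \eqref{S}]
The condition $\overline\lambda\le0$ means that $\lambda^D(\O)<1$ and $V_0\ge A_0(\O)$. For any fixed $V_0>0$, it holds once the inradius of $\O$ is large enough, because every non-trivial potential well in $\R^2$ has a bound state. Corners and flat sides are allowed.
\end{remark}

In the problem of Cantrell and Cosner the sign condition is automatic.

\begin{corollary}\label{Co:CC}
Let $\O\subset\R^2$ be bounded, open and convex. Let $m_1\ge0$, $m_2>0$ and $m_0\in(-m_1;m_2)$. Among the weights $-m_1\le m\le m_2$ of mean $m_0$, exactly one minimises the positive principal eigenvalue
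$$\sigma(m):=\inf\Big\{\int_\O|\n v|^2:\ v\in H^1_0(\O),\ \int_\O mv^2=1\Big\}.$$
It equals $m_2$ on a smooth Jordan domain and $-m_1$ elsewhere.
\end{corollary}

\subsubsection{The optimal bilinear control problem}
Fix $y_0\in L^\infty(\O)$ with $y_0\ge0$ and $y_0\ne0$. For a control with $\mathcal V(t,\cdot)\in\mathcal M$ for a.e. $t$, let $y_{\mathcal V}$ solve $\partial_ty-\Delta y=\mathcal Vy$ with Dirichlet conditions and initial datum $y_0$.

\begin{theorem}\label{Th:Turnpike}
Assume \eqref{S}. There is $M$ such that, for every $T>0$ and every control $\mathcal V_T^*$ maximising $\int_\O y_{\mathcal V}(T,\cdot)$,
$$\int_0^T\Vert\mathcal V_T^*(t,\cdot)-\one_{E^*}\Vert_{L^1}^2\,dt\le M.$$
\end{theorem}

\section{Proof of Theorems \ref{Th:Uniq} and \ref{Th:BM}}\label{Se:Uniq}
\subsection{Structure of the proof}
\begin{itemize}
\item \underline{Step 0:} We rewrite the optimality condition as a semilinear equation.
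\item \underline{Step 1:} We compute the second variation $\QQ$ with respect to both the solution and the support function of $\O$. A solution is called stable if $\QQ$ has index one. Minimisers of a problem in which $\O$ is free are stable.
\item \underline{Step 2:} We show that at a stable solution, the kernel of $\QQ$ consists of translations. This is the main step.
\item \underline{Step 3:} By continuation from the disc, each smooth uniformly convex domain in the relevant class carries exactly one stable solution. Its energy is convex in $\O$, and this forces it to be the optimal solution.
\item \underline{Step 4:} We pass to arbitrary convex domains.
\end{itemize}

\paragraph{Heuristics for the proof}
Once the boundary is allowed to move, the two partial derivatives of the solution become second eigenfunctions of $\QQ$. A degeneracy would give a second eigenvalue of multiplicity three. By planar topology, the Wronskian of three such eigenfunctions has a constant sign. We integrate it against a weight built from the one-dimensional solutions of the equation, and the sign of the result gives a contradiction.

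\subsection{Step 0: Technical preliminaries}
\paragraph{Normalisation}
Fix $\lambda\in(-1;0]$, set $\alpha:=1/(1+\lambda)$ and $\beta:=\alpha-1\ge0$, and multiply all lengths by $\sqrt{1+\lambda}$. The condition $\lambda(V)\le\lambda$ becomes $\Lambda(\O,V)\le0$, where $\Lambda(\O,V)$ is the first Dirichlet eigenvalue of $-\Delta+\beta-\alpha V$. A potential $0\le V\le1$ with this property is called \emph{viable}.

Let $\mathcal C$ be the set of bounded convex planar domains with $\lambda^D<1$. Let $\mathcal K\subset\mathcal C$ consist of those with $\mathscr C^\infty$ boundary and positive curvature; it is dense for the Hausdorff distance. Both sets are closed under Minkowski combinations, since $\lambda^D$ is convex under them \cite{BL}. For $\O\in\mathcal C$, let $A(\O)\in(0;|\O|)$ be the least mass of a viable potential, and call the minimisers \emph{optimal}.

If $\lambda=\overline\lambda$, the optimal potentials are the rescaled solutions of \eqref{P}, because $\Lambda$ is strictly decreasing in $V$. We therefore have to show that $A$ is convex on $\mathcal C$ and that optimal potentials are unique.

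Pairs $(\O,V)$ carry the product of the Hausdorff and weak $L^\infty$-$*$ topologies. On convex domains $\Lambda$ is continuous for this topology. Since adding a small mass makes $\Lambda$ negative, it follows that $A$ is continuous on $\mathcal C$.

\paragraph{The semilinear equation}
Set
$$f(t):=(\alpha\one_{\{t>1\}}-\beta)t,\qquad F(t):=\int_0^tf,\qquad J(v):=\int_\O\Big(\frac12|\n v|^2-F(v)\Big).$$
A \emph{regular solution} is a positive $u\in H_0^1(\O)$ such that $-\Delta u=f(u)$ and $\n u\ne0$ on $\Gamma:=\{u=1\}$. We write $E:=\{u>1\}$ and $q:=|\n u|$, and $d\ell$ denotes arc length.

We use the following standard facts. In a convex domain, a function of $H^1_0$ with bounded Laplacian is Lipschitz and belongs to $H^2$ \cite{Gri}. Its gradient has, locally, the modulus of continuity $Ct\log(1/t)$. For a regular solution, Schauder estimates for transmission problems show by induction that $\Gamma$ is smooth and that $u$ is smooth up to $\Gamma$ from each side.

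Let $u$ be a regular solution. By $v\to u$ we mean uniform convergence in $\O$ together with $\mathscr C^1$ convergence near $\Gamma$. For $v$ close to $u$ in this sense, define
$$Q_v(\phi,\psi):=\int_\O\n\phi\cdot\n\psi+(\beta-\alpha\one_{\{v>1\}})\phi\psi-\alpha\int_{\{v=1\}}\frac{\phi\psi}{|\n v|}\,d\ell.$$
We put $Q:=Q_u$ and $Q(\phi):=Q(\phi,\phi)$. The associated operator is $L=-\Delta-f'(u)$, where $f'(u)$ includes the measure $\alpha\,d\ell/q$ on $\Gamma$. For $e\in\R^2$, in the sense of distributions,
\begin{equation}\label{Eq:L}
L\,\partial_eu=0,\qquad L(x\cdot\n u)=2f(u),\qquad Lu=-\frac\alpha q\,d\ell|_\Gamma.
\end{equation}
In particular $Q(u)<0$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{Le:Reg}
Let $\O\in\mathcal C$, and let $V$ minimise the mass among the viable potentials in an $L^1$ neighbourhood of $V$. Then $V=\one_E$ for a regular solution $u$.
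\end{lemma}

\begin{lemma}\label{Le:Forms}
Let $u$ be a regular solution.
\begin{enumerate}
\item[(i)] For $v$ close to $u$, the form $Q_v$ is the second derivative of $J$ at $v$ along bounded directions that are $\mathscr C^1$ near $\Gamma$. As $v\to u$, $Q_v\to Q$ in the norm of bilinear forms on $H^1(\O)$. Moreover
$$|\{|v-1|<\e\}|\le C\e,\qquad\Vert\one_{\{v>1\}}-\one_E\Vert_{L^1}\le C\Vert v-u\Vert_{H^1}.$$
\item[(ii)] $\Vert f(u+\phi)-f(u)-f'(u)\phi\Vert_{W^{-1,4}}=o(\e)$ as $\e\to0$, uniformly for $\Vert\phi\Vert_{W_0^{1,4}}\le\e$. This still holds if, in the first term, $f$ is modified by a bounded amount on $[1;1+\e^2]$.
\end{enumerate}
\end{lemma}

\paragraph{Competitors}
If $v\ne0$ and $J'(v)v=0$, then $\one_{\{v>1\}}$ is viable and $J(v)=\frac\alpha2|\{v>1\}|$. Let $v_s$ be a family of functions, possibly on varying domains, such that $v_0=u$ and $J(tv_s)$ is $\mathscr C^2$ near $(t,s)=(1,0)$. Since $Q(u)<0$, the function
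\begin{equation}\label{Eq:Nehari}
j(s):=\max_{t\text{ near }1}J(tv_s)
\end{equation}
is $\mathscr C^2$ near $0$, and $\frac2\alpha j(s)$ is the mass of a viable potential. In all our uses, this potential tends to $\one_E$ as $s\to0$.

\subsection{First step: the second variation with a free domain}
Let $u$ be a regular solution on $\O\in\mathcal K$. Where $q\ne0$, write
$$\n u=-q\nu,\qquad\nu=(\cos\theta,\sin\theta),\qquad\tau=(-\sin\theta,\cos\theta).$$
Subscripts $\nu$ and $\tau$ denote directional derivatives. Let $P:=\frac12q^2+F(u)$ be the classical $P$-function \cite{Sperb}. The field $q\nu$ has zero curl and divergence $f(u)$, so
\begin{equation}\label{Eq:CR}
q_\nu+q\theta_\tau=f(u),\qquad P_\nu=-q^2\theta_\tau,\qquad P_\tau=q^2\theta_\nu.
\end{equation}
Thus $\n P/q^2$ is the rotation of $\n\theta$ by a right angle, and it is divergence free.

On $\partial\O$, $\nu$ is the outer normal. We parametrise $\partial\O$ by $\theta$ and denote $d/d\theta$ by a prime. If $h$ is the support function of $\O$, then $d\ell=r\,d\theta$ with $r=h+h''=1/\theta_\tau$.

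To a function $w$ we associate $\eta:=w/q$. On $\mathcal H:=\{w\in H^1(\O):w|_{\partial\O}\in H^1(\partial\O)\}$, define
$$\QQ(w):=Q(w)+\int_{\partial\O}P\,(\eta'^2+\eta^2)\,d\theta.$$
This form is a compact perturbation of a coercive one. On $\partial\O$ we have $q_\nu=-q/r$. Hence, if $w$ is smooth near $\partial\O$, integration by parts gives
\begin{equation}\label{Eq:Green}
\QQ(w,\psi)=\langle Lw,\psi\rangle-\int_{\partial\O}\frac\psi q\,\mathcal Dw\,d\theta,
\end{equation}
where
\begin{equation}\label{Eq:D}
\mathcal Dw:=(P\eta')'+P\eta-rq^2\eta_\nu=P(\eta+\eta'')+r^2\,\n P\cdot\n\eta.
\end{equation}

\paragraph{Interpretation of $\mathcal D$ and $\QQ$}
Let $\O_s$ have support function $h+s\eta$. Let $v_s$ vanish on $\partial\O_s$, with $v_0=u$ and $\partial_sv_s|_{s=0}=w$, the family being smooth near the boundary. The boundary point with normal angle $\theta$ moves with velocity $\eta\nu+\eta'\tau$. At this point, $P_s:=\frac12|\n v_s|^2$ has derivative $-q^2\eta_\nu+\eta'P'/r$, and $r_s$ has derivative $\eta+\eta''$. Therefore
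\begin{equation}\label{Eq:Flux}
\partial_s(P_sr_s)|_{s=0}=\mathcal Dw.
\end{equation}
Hadamard's formula and \eqref{Eq:Green} now give
\begin{equation}\label{Eq:Had}
\frac d{ds}J(v_s)=\int_{\O_s}(-\Delta v_s-f(v_s))\partial_sv_s-\int\eta P_sr_s\,d\theta,\qquad\frac{d^2}{ds^2}J(v_s)\Big|_{s=0}=\QQ(w).
\end{equation}

Every $w\in\mathscr C^\infty(\overline\O)$ arises in this way. Take a smooth field $X$ supported near $\partial\O$ and equal to $\eta\nu+\eta'\tau$ on $\partial\O$, and set
\begin{equation}\label{Eq:Family}
v_s:=\big(u+s(w+X\cdot\n u)\big)\circ(\mathrm{Id}+sX)^{-1}.
\end{equation}

Applying \eqref{Eq:Flux} to the translates, dilates and multiples of $u$ gives $\mathcal D\partial_eu=0$, $\mathcal D(x\cdot\n u)=Pr$ and $\mathcal Du=2Pr$. With \eqref{Eq:L}, we obtain $\partial_eu\in\ker\QQ$ and, for all $w\in\mathcal H$,
\begin{align}
\QQ(x\cdot\n u,w)&=2\int_\O f(u)w-\int_{\partial\O}P\eta\,d\ell,\label{Eq:Dil}\\
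\QQ(u,w)&=-\alpha\int_\Gamma\eta\,d\ell-2\int_{\partial\O}P\eta\,d\ell.\label{Eq:Mult}
\end{align}

\begin{definition}
A regular solution on $\O\in\mathcal K$ is \emph{stable} if $\QQ\ge0$ on $u^\perp:=\{w\in\mathcal H:\QQ(u,w)=0\}$. Since $\QQ(u)<0$, this means that $\QQ$ is negative definite on no two-dimensional subspace.
\end{definition}

The tensor $T:=(\frac12q^2-F(u))I-\n u\otimes\n u$ is divergence free, and $T\nu=-P\nu$ on $\partial\O$. Hence $\int_{\partial\O}P\nu\,d\ell=0$, and the equation
\begin{equation}\label{Eq:H}
H+H''=Pr
\end{equation}
has a periodic solution. It is the support function of a smooth convex body, and we translate this body so that $H>0$.

\paragraph{An auxiliary problem}
For any positive support function $H$, we define on viable pairs with $\O$ bounded and convex
$$\mathcal F_H(\O,V):=\frac\alpha2\int_\O V+\Per_H(\O),\qquad\Per_H(\O):=\int_{\partial\O}H(\nu)\,d\ell.$$
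The term $\Per_H$ is twice a mixed area. It is linear in $h$, and equals $\int h(H+H'')\,d\theta$ when $H$ is smooth. Viability implies $\lambda^D(\O)\le1$. So the sublevel sets of $\mathcal F_H$ are compact modulo translations, and $\mathcal F_H$ has a minimiser.

\begin{proposition}\label{Pr:Aux}
Let $(\O,V)$ be a local minimiser of $\mathcal F_H$. Then $\O\in\mathcal C$. If $H$ is smooth and $H+H''>0$, then $\O\in\mathcal K$ and $V=\one_E$ for a stable solution $u$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pr:Aux}]
Suppose that $\lambda^D(\O)=1$, so that $V\equiv1$. On $(1+\e)\O$, the potential $1$ has $\Lambda\sim-2\e$. Removing it from a boundary layer of area $\sqrt\e$ raises $\Lambda$ by $O(\e^{3/2})$, since the eigenfunction is Lipschitz. The new pair is viable, and $\mathcal F_H$ has changed by $-\frac\alpha2\sqrt\e+O(\e)<0$. This is impossible, so $\O\in\mathcal C$. Lemma \ref{Le:Reg} provides a regular solution $u$.

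Assume now that $H$ is smooth with $H+H''>0$, and extend it $1$-homogeneously. For any smooth field $X$, apply \eqref{Eq:Nehari} to $u\circ(\mathrm{Id}+sX)^{-1}$. Replacing $(\mathrm{Id}+sX)\O$ by its convex hull preserves viability and, in the plane, does not increase $\Per_H$. So the first variations of $J$ and of $\Per_H$ add up to zero. The former is
$$\int_\O T:DX=-\int_{\partial\O}P\,X\cdot\nu\,d\ell.$$
We obtain $d(\n H(\nu))=P\tau\,d\ell$ in the sense of distributions on $\partial\O$.

Since $P$ is bounded and $\n H$ embeds the unit circle, $\partial\O$ is $\mathscr C^{1,1}$, with curvature $P/(H+H'')$. This curvature is H\"older continuous, and positive by Hopf's lemma. A Schauder bootstrap gives $\O\in\mathcal K$.

Finally, apply \eqref{Eq:Nehari} to the family \eqref{Eq:Family}. By \eqref{Eq:Had}, used for $(1+cs)v_s$ with $c\in\R$, the Hessian of $J(tv_s)$ at $(1,0)$ is the Gram matrix of $(u,w)$ for $\QQ$. As $\Per_H(\O_s)$ is affine in $s$,
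$$0\le j''(0)=\QQ(w)-\frac{\QQ(u,w)^2}{\QQ(u)}.$$
Stability follows by density.
\end{proof}

\subsection{Second step: stable solutions are non-degenerate}
In this subsection $u$ is a stable solution on $\O\in\mathcal K$.

\begin{proposition}\label{Pr:Key}
We have $\ker\QQ=\operatorname{span}(\partial_1u,\partial_2u)$. In particular, $L$ is injective on $H^1_0(\O)$.
\end{proposition}

\subsubsection{Nodal sets}
Let $w\in H^1$ solve $Lw=0$. Since $qe^{-i\theta}$ solves the same equation, the field $qe^{-i\theta}\n w-w\n(qe^{-i\theta})$ is divergence free. Multiplying its divergence by $e^{i\theta}$ and taking the real part, we find
\begin{equation}\label{Eq:eta}
\dv(q^2\n\eta)+q^2|\n\theta|^2\eta=0\quad\text{in }\{q\ne0\},\text{ including across }\Gamma.
\end{equation}
As $q$ and $\theta$ are locally Lipschitz, $\eta\in W^{2,p}_{loc}$ for all $p<\infty$. So $\eta$ is $\mathscr C^1$. Taking $w=\partial_eu$, we see that $\theta$ is $\mathscr C^1$, and then so is $P$ by \eqref{Eq:CR}.

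We call $x\in\O$ a \emph{singular zero} of $w$ if $w(x)=0$ and $\n w(x)=0$. Where $q\neq0$, this means $\eta(x)=0$ and $\n\eta(x)=0$. We apply the Hartman--Wintner theorem \cite{HW} to $\eta$ near $\Gamma$ and to $w$ elsewhere. It shows that if $w\not\equiv0$, then near each zero $w$ is asymptotic to a non-zero homogeneous harmonic polynomial. In particular, $w$ vanishes on no open set.

If $w\in\ker\QQ$, then $Lw=0$ and $\mathcal Dw=0$. A bootstrap between these two equations shows that $w$ is smooth near $\partial\O$, hence Lipschitz in $\overline\O$. The next lemma adapts arguments of Cheng \cite{Cheng} and of Cabr\'e and Chanillo \cite{CaCh}.

\begin{lemma}\label{Le:Nodal}
\begin{enumerate}
\item[(i)] A non-zero element of $\ker\QQ$ has no singular zero.
\item[(ii)] The function $u$ has a single critical point $x_0$, which is a non-degenerate maximum. Moreover $0<P\le P(x_0)$ in $\overline\O$.
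\item[(iii)] If $w\in\ker\QQ$ is not of the form $\partial_eu$, then $\Xi:=q^{-2}\,\n P\cdot\n\eta$ does not vanish in $\O\setminus\{x_0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Le:Nodal}]
(i) Suppose that $\{w\ne0\}$ has three components $D_1,D_2,D_3$ in $\overline\O$, and set $w_i:=w\one_{D_i}$. Then $\QQ(w_1,w_2)=0$ and $\QQ(w_i)=\QQ(w,w_i)=0$. Some non-trivial combination of $w_1$ and $w_2$ lies in $u^\perp$, and by stability it lies in $\ker\QQ$. But it vanishes on $D_3$, which is impossible. So there are at most two components.

At a singular zero, four short segments start on which $w$ has alternating signs. By the Jordan curve theorem, $\{w>0\}$ and $\{w<0\}$ could not both be connected. This proves (i).

(ii) By (i) applied to $\partial_eu$, the matrix $D^2u$ is invertible at each critical point. There $\n P=0$ and
$$D^2P=(D^2u)^2-\Delta u\,D^2u=-\det(D^2u)\,I,$$
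so $\n P$ has index $+1$. At any other point $x$, (i) applied to $q\sin(\theta-\theta(x))$ gives $\n\theta(x)\ne0$, hence $\n P(x)\ne0$. On $\partial\O$ we have $P_\nu=-q^2/r<0$. By the Poincar\'e--Hopf theorem there is exactly one critical point. It is the maximum point of both $u$ and $P$. The minimum of $P$ is attained on $\partial\O$, where $P>0$.

(iii) By \eqref{Eq:CR}, $\Xi=\det(\n\theta,\n\eta)$. If $\Xi(x)=0$, then $a\n\eta(x)+b\n\theta(x)=0$ for some $(a,b)\ne0$. The function
$$q\big[a\eta-a\eta(x)\cos(\theta-\theta(x))+b\sin(\theta-\theta(x))\big]$$
is then a non-zero element of $\ker\QQ$ with a singular zero at $x$.
\end{proof}

\subsubsection{The weight}
For $p>0$, let $k(t,p):=\sqrt{2p-2F(t)}$. This is the slope at height $t$ of the one-dimensional solution of energy $p$. Explicitly,
$$k^2=2p+\beta t^2\quad(0\le t\le1),\qquad k^2=2p+\alpha-t^2\quad(t\ge1),$$
and $q=k(u,P)$. Define
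$$b(p):=\int_0^1\frac{p\,dz}{k(z,p)},\qquad\xi_1(p):=\arctan k(1,p).$$
The function $b/\sqrt p$ is non-decreasing. The function
$$\frac{\xi_1}{\sqrt p}=\frac{\arctan k(1,p)}{k(1,p)}\sqrt{2+\frac\beta p}$$
is decreasing. Hence $p+b/\xi_1$ is increasing. Let $\kappa>0$ be its value at $p_0:=P(x_0)$. Then
\begin{equation}\label{Eq:kappa}
\kappa-p\ge\frac{b(p)}{\xi_1(p)}\quad\text{for }0<p\le p_0,\text{ with equality at }p_0.
\end{equation}
For $p>0$ and $t\ge0$ with $F(t)<p$, we set
$$B(t,p):=\int_0^t\frac{p-\kappa\one_{\{z>1\}}}{k(z,p)}\,dz,\qquad W:=B+k^4\,\partial_p^2B.$$

\begin{lemma}\label{Le:W}
For $0<p\le p_0$, we have $W\le0$ if $t\le1$, and $W<0$ if $t>1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Le:W}]
We have $\partial_pk=1/k$, so $\partial_p^2(p/k)=(3p-2k^2)/k^5$. Because $\beta\ge0$, on $[0;1]$ the function $k$ is non-decreasing in $t$ and $k^2\ge2p$. For $t\le1$, this gives
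$$\partial_p^2B\le-\int_0^t\frac{p\,dz}{k(z,p)^5}\le-\frac{B}{k(t,p)^4}.$$
This is the first claim. At $t=1$ it reads $b''\le-b/k(1,p)^4$.

For $t>1$, substitute $z=\sqrt{2p+\alpha}\cos y$, so that $k=\sqrt{2p+\alpha}\sin y$. With $\xi:=\arctan(k(t,p)/t)\in(0;\xi_1)$, we obtain
\begin{equation}\label{Eq:Bin}
B=b-(\kappa-p)(\xi_1-\xi),\qquad\partial_p^2B=b''-\int_1^t\Big(\frac2{k^3}+\frac{3(\kappa-p)}{k^5}\Big)dz.
\end{equation}
We drop the term $2/k^3$, and use \eqref{Eq:kappa} and the bound on $b''$:
$$W<\frac b{\xi_1}\sin^4\xi\left(\frac\xi{\sin^4\xi}-\frac{\xi_1}{\sin^4\xi_1}-3\int_\xi^{\xi_1}\frac{dy}{\sin^4y}\right)=\frac{4b}{\xi_1}\sin^4\xi\int_\xi^{\xi_1}\frac{y\cot y-1}{\sin^4y}\,dy.$$
The last integral is negative.
\end{proof}

\subsubsection{The integral identity}
From now on, $B$, its partial derivatives $B_t,B_p,\dots$ and $W$ are evaluated at $(u(x),P(x))$.

\begin{lemma}\label{Le:Id}
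For every $w\in\ker\QQ$,
$$\kappa\int_\Gamma\eta\,d\ell=\lim_{\rho\to0}\int_{\O\setminus\mathbb B(x_0,\rho)}W\,\Xi.$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Le:Id}]
Put $G:=P-\kappa\one_E$. Then $qB_t=G$ and $q^3B_{tp}=q^2-G$. Consider the field
$$Z:=-B\eta\,\frac{\n P}{q^2}-B_p\,q^2\n\eta+G\eta\,\nu.$$
Away from $\Gamma\cup\{x_0\}$, by \eqref{Eq:CR} and \eqref{Eq:eta}, its three terms have the respective divergences
\begin{align*}
&-B\,\Xi-B_p\,q^2|\n\theta|^2\eta-G\eta\theta_\tau,\\
&B_p\,q^2|\n\theta|^2\eta-q^4B_{pp}\,\Xi+(q^2-G)\eta_\nu,\\
&G\eta_\nu+G\eta\theta_\tau-q^2\theta_\tau\eta.
\end{align*}
Also $\n u\cdot\n w+f(u)w=q^2\theta_\tau\eta-q^2\eta_\nu$. Therefore
\begin{equation}\label{Eq:div}
\dv Z=-W\,\Xi-\n u\cdot\n w-f(u)w.
\end{equation}

On $\partial\O$ we have $B=B_p=0$, so $Z\cdot\nu=P\eta$. The first two terms of $Z$ are continuous across $\Gamma$. So the inner trace of $Z\cdot\nu$ on $\Gamma$ minus its outer trace equals $-\kappa\eta$.

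Let us check that $Z$ is bounded near $x_0$. At distance $\rho$ from $x_0$, we have $q\asymp\rho$, $|\n P|=O(\rho)$, $\eta=O(\rho^{-1})$ and $|\n\eta|=O(\rho^{-2})$. By \eqref{Eq:Bin},
$$B=B_0(P)-G\arctan(q/u),\qquad B_0(p):=b(p)-(\kappa-p)\xi_1(p).$$
The function $B_0$ is smooth, and $B_0(p_0)=0$ by the choice of $\kappa$. Hence $B=-Gq/u+O(\rho^2)$ and $B_p=-G/(qu)+O(1)$. In $E$ we have $\n P/q=\n q-u\nu$, so
$$Z=\frac Gu\big(\eta\n q-u\eta\nu+q\n\eta\big)+G\eta\nu+O(1)=\frac Gu\n w+O(1).$$

We can now integrate \eqref{Eq:div}:
$$\kappa\int_\Gamma\eta\,d\ell-\lim_{\rho\to0}\int_{\O\setminus\mathbb B(x_0,\rho)} W\,\Xi=\int_{\partial\O}P\eta\,d\ell+\int_\O\big(\n u\cdot\n w+f(u)w\big).$$
Since $\int_\O\n u\cdot\n w=\int_\O f(u)w-2\int_{\partial\O}P\eta\,d\ell$, formula \eqref{Eq:Dil} shows that the right-hand side is $\QQ(x\cdot\n u,w)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pr:Key}]
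Suppose that $w\in\ker\QQ$ is not of the form $\partial_eu$. By Lemma \ref{Le:Nodal}, after a change of sign, $\Xi>0$ in $\O\setminus\{x_0\}$. Lemmas \ref{Le:W} and \ref{Le:Id} give $\int_\Gamma\eta\,d\ell<0$.

On $\partial\O$ we have $\Xi\ge0$ and $\mathcal Dw=0$, so $\eta+\eta''\le0$ by \eqref{Eq:D}. With $H>0$ given by \eqref{Eq:H},
$$\int_{\partial\O}P\eta\,d\ell=\int\eta(H+H'')\,d\theta=\int H(\eta+\eta'')\,d\theta\le0.$$
Then \eqref{Eq:Mult} gives $\QQ(u,w)>0$, a contradiction.

If $\phi\in H^1_0(\O)$ and $L\phi=0$, then $\QQ(\phi)=\QQ(u,\phi)=0$. By stability $\phi\in\ker\QQ$, so $\phi=\partial_eu$. The boundary condition forces $e=0$.
\end{proof}

\subsection{Third step: smooth uniformly convex domains}
Along a Minkowski segment $\O_s$ in $\mathcal K$, we identify nearby domains through the maps $\mathrm{Id}+sX$ of \eqref{Eq:Family}. The next lemma replaces the implicit function theorem, and is proved in the Appendix.

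\begin{lemma}\label{Le:Branch}
Let $\O_s\in\mathcal K$ have support function $h+s\dot h$.
\begin{enumerate}
\item[(i)] If $s_n\to0$, any sequence of stable solutions on $\O_{s_n}$ has a subsequence converging in $\mathscr C^1$ to a stable solution on $\O_0$.
\item[(ii)] If $u$ is a stable solution on $\O_0$, then for small $s$ there is exactly one regular solution $u_s$ on $\O_s$ in a small $\mathscr C^1$ neighbourhood of $u$, and it is stable. The map $s\mapsto u_s$ is differentiable at $0$, in $W^{1,4}$ and in every $\mathscr C^k$ near the boundary. Its Eulerian derivative $w$ satisfies $Lw=0$, and $w=q\dot h$ on $\partial\O_0$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{Pr:Smooth}
Each $\O\in\mathcal K$ carries exactly one stable solution $u_\O$, and $V_\O:=\one_{\{u_\O>1\}}$ is its only optimal potential. The pair $(\O,V_\O)$ minimises $\mathcal F_H$, where $H$ is associated with $u_\O$ by \eqref{Eq:H}. The function $A$ is convex on $\mathcal K$.
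\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pr:Smooth}]
\textbf{Counting stable solutions.} By Lemma \ref{Le:Branch}, their number is finite and constant along segments, hence constant on $\mathcal K$. It is at least one, by Proposition \ref{Pr:Aux} with $H\equiv1$.

On a disc, the angular derivative of a stable solution lies in $H^1_0$ and is annihilated by $L$. So the solution is radial by Proposition \ref{Pr:Key}, and $E$ is a concentric disc by Lemma \ref{Le:Nodal}(ii). The radius of $E$ is determined by $\Lambda(\O,\one_E)=0$. The number of stable solutions is therefore one.

\textbf{Convexity.} Set $g(\O):=J(u_\O)=\frac\alpha2\int V_\O$, so that $g\ge\frac\alpha2A$. Along a segment, Lemma \ref{Le:Branch}(ii), \eqref{Eq:Had}, \eqref{Eq:Flux} and \eqref{Eq:Green} give, at every $s$,
$$\frac d{ds}g(\O_s)=-\int\dot h\,Pr\,d\theta,\qquad\frac{d^2}{ds^2}g(\O_s)=-\int\dot h\,\mathcal Dw\,d\theta=\QQ(w).$$
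Since $Lw=0$ and $u\in H_0^1$, we have $w\in u^\perp$. So $\QQ(w)\ge0$, and $g$ is convex.

\textbf{Optimality.} Let $H$ be associated with $u_\O$. The convex function $g+\Per_H$ is stationary at $\O$, so $\O$ minimises it on $\mathcal K$. By Proposition \ref{Pr:Aux}, a minimiser of $\mathcal F_H$ has the form $(\O',V_{\O'})$ with $\O'\in\mathcal K$. For any optimal potential $V$ on $\O$, we thus have
$$\mathcal F_H(\O,V)\le g(\O)+\Per_H(\O)\le g(\O')+\Per_H(\O')=\min\mathcal F_H.$$
So $(\O,V)$ itself minimises $\mathcal F_H$. By Proposition \ref{Pr:Aux} again, $V$ comes from a stable solution. Hence $V=V_\O$ and $g=\frac\alpha2A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:BM}]
The function $A$ is continuous on $\mathcal C$ and convex on the dense convex subset $\mathcal K$. It is therefore convex on $\mathcal C$.
\end{proof}

\subsection{Fourth step: arbitrary convex domains}
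The convexity of $A$ supplies the orthogonality relation that is needed to run the nodal argument of Lin \cite{Lin}.

\begin{proposition}\label{Pr:Coer}
Let $\O\in\mathcal C$, and let $u$ be the regular solution associated with any optimal potential. There is $c>0$ such that $Q(\phi)\ge c\Vert\phi\Vert_{H^1}^2$ for all $\phi\in H_0^1(\O)$ with $Q(u,\phi)=0$. In particular, $L$ is injective on $H_0^1(\O)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{Pr:Coer}]
For $\psi\in\mathscr C_c^\infty(\O)$, apply \eqref{Eq:Nehari} to $(u+s\psi)(\cdot/\rho)$ on $\rho\O$. This gives a $\mathscr C^2$ function $j(s,\rho)\ge\frac\alpha2A(\rho\O)$, with equality at $(0,1)$. The lower bound is convex, so the Hessian of $j$ at $(0,1)$ is non-negative.

Let $\phi:=\psi-\frac{Q(u,\psi)}{Q(u)}u$. Since $J(v(\cdot/\rho))=\int_\O(\frac12|\n v|^2-\rho^2F(v))$, we find $j_{ss}=Q(\phi)$ and $j_{s\rho}=-2\int f(u)\phi$, while $j_{\rho\rho}$ does not depend on $\psi$. By density, for all $\phi\in H^1_0$ with $Q(u,\phi)=0$,
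$$Q(\phi)\ge0,\qquad\Big(\int_\O f(u)\phi\Big)^2\le C\,Q(\phi).$$

If coercivity fails, compactness of the lower order terms gives $\phi\ne0$ in $H^1_0$ with $L\phi=0$ and $\int f(u)\phi=0$. As in Lemma \ref{Le:Nodal}(i), $\phi$ has at most two nodal domains. Both $u$ and $\phi$ are $H^2$ near $\partial\O$. For $X(x)=ax+e$ with $a\in\R$ and $e\in\R^2$, Green's formula and \eqref{Eq:L} give
\begin{equation}\label{Eq:Lin}
\int_{\partial\O}q\,\phi_\nu\,X\cdot\nu\,d\ell=-2a\int_\O f(u)\phi=0.
\end{equation}

At almost every boundary point, the traces of $\n u$ and $\n\phi$ are attained along a transversal segment, and there is an interior tangent disc. So $q>0$ a.e. on $\partial\O$, by Hopf's lemma. Moreover, almost every point with $\phi_\nu\ne0$ is accessible from the nodal domain of the opposite sign. By the Jordan curve theorem, either $\phi_\nu$ has one sign, or $\phi_\nu\ge0$ on an arc and $\phi_\nu\le0$ on the complementary arc.

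In the first case, take $X=x-x_1$ with $x_1\in\O$. In the second case, choose a supporting line at each endpoint of the arc. If these lines have a common point $x_1$, take $X=x-x_1$. Otherwise, take $X$ constant and parallel to them.

In all cases $\phi_\nu\,X\cdot\nu$ has one sign, and $X\cdot\nu\ne0$ a.e. on some open arc. By \eqref{Eq:Lin}, $\phi_\nu=0$ on that arc. The extension of $\phi$ by zero solves $\Delta\phi=\beta\phi$ across it, so $\phi$ vanishes on an open subset of $\O$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:Uniq}]
\textbf{Local uniqueness.} Suppose that two sequences of optimal pairs $(\O_n,V_n)$ and $(\O_n,\tilde V_n)$ tend to the same pair $(\O,V)$, with $\O\in\mathcal C$. We claim that $V_n=\tilde V_n$ for large $n$.

The potential $V$ is optimal. The associated solutions $u_n,\tilde u_n$ converge to its solution $u$, uniformly and in $\mathscr C^1_{loc}$. Their difference $\phi_n:=\tilde u_n-u_n$ satisfies
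\begin{equation}\label{Eq:Diff}
\int_0^1Q_{u_n+t\phi_n}(\phi_n,\cdot)\,dt=0\quad\text{on }H^1_0(\O_n).
\end{equation}
If $\phi_n\ne0$ along a subsequence, let $\phi\in H^1_0(\O)$ be a weak limit of $\phi_n/\Vert\phi_n\Vert_{H^1}$. By Lemma \ref{Le:Forms}(i), $L\phi=0$. Testing \eqref{Eq:Diff} with $\phi_n$ shows that $\phi\ne0$. This contradicts Proposition \ref{Pr:Coer} and proves the claim. In particular, each $\O\in\mathcal C$ has finitely many optimal potentials.

\textbf{A continuous selection.} Let $\O\in\mathcal C$. The domains $\O'\in\mathcal K$ within Hausdorff distance $\delta$ of $\O$ form a convex set. By Lemma \ref{Le:Branch}, their potentials $V_{\O'}$ form a connected set. The intersection over $\delta>0$ of the closures of these sets is non-empty and connected. It consists of optimal potentials on $\O$, so it is a single point, which we call $V_\O$. This extends $\O\mapsto V_\O$ continuously to $\mathcal C$.

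\textbf{The limiting auxiliary problem.} Fix $\O_0\in\mathcal C$, and take $\O_n\in\mathcal K$ converging to $\O_0$. Let $H_n$ be given by Proposition \ref{Pr:Smooth}. The corresponding convex bodies have perimeter $\int_{\partial\O_n}P\,d\ell\le C$. After translation and extraction, $H_n\to H$ uniformly. Passing to the limit, $(\O_0,V)$ minimises $\mathcal F_H$ for every optimal $V$.

The limit body has non-empty interior. Otherwise, adding to $\O_0$ a segment parallel to that body would leave $\Per_H$ unchanged and decrease $A$. We may thus assume that $H_n,H\ge c>0$.

\textbf{Conclusion.} We normalise translations by fixing barycentres. The set $\mathcal S$ of minimisers of $\mathcal F_H$ is then compact. By Proposition \ref{Pr:Aux}, it consists of optimal pairs with domains in $\mathcal C$. Let
$$\mathcal S':=\{(\O,V)\in\mathcal S:V\ne V_\O\}.$$
By local uniqueness and the continuity of $\O\mapsto V_\O$, the set $\mathcal S'$ is compact.

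Suppose that $\mathcal S'\ne\emptyset$. Among viable pairs, choose a relatively compact open neighbourhood $\mathcal U$ of $\mathcal S'$, on whose closure $\O\in\mathcal C$ and $V\ne V_\O$. Then $\partial\mathcal U\cap\mathcal S=\emptyset$. Since $\mathcal F_{H_n}\to\mathcal F_H$ uniformly on $\overline{\mathcal U}$, for large $n$ the minimum of $\mathcal F_{H_n}$ on $\overline{\mathcal U}$ is attained at some $(\O,V)\in\mathcal U$. This is a local minimiser, so $V=V_\O$ by Propositions \ref{Pr:Aux} and \ref{Pr:Smooth}. This contradicts the choice of $\mathcal U$.

Hence $V_{\O_0}$ is the only optimal potential on $\O_0$. Its interface $\Gamma$ is a regular level set, and $u_{\O_n}\to u$ uniformly and in $\mathscr C^1_{loc}$. So $\Gamma$ is diffeomorphic to $\{u_{\O_n}=1\}$ for large $n$, and the latter is a Jordan curve by Lemma \ref{Le:Nodal}(ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Co:CC}]
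The minimum $\overline\sigma$ exists by the direct method. For each admissible $m$, the first eigenvalue of $-\Delta-\overline\sigma m$ is non-negative, and it vanishes exactly when $m$ is optimal. Write $m=-m_1+(m_1+m_2)V$, and multiply lengths by $\sqrt{\overline\sigma(m_1+m_2)}$. The optimal weights then correspond to the solutions of \eqref{P}, with $\overline\lambda=-m_1/(m_1+m_2)\le0$.
\end{proof}

\section{Proof of Theorems \ref{Th:Quanti} and \ref{Th:Turnpike}}\label{Se:Quanti}
With uniqueness and coercivity established, we can follow the scheme of \cite{MRB}. We give the details because $\partial\O$ is not assumed to be smooth.

\begin{proof}[Proof of Theorem \ref{Th:Quanti}]
We keep the normalisation of Step 0. If the inequality fails, there are $V_n\ne\one_E$ of mass $|E|$ such that $\Lambda(\O,V_n)=o(\Vert V_n-\one_E\Vert_{L^1}^2)$. By uniqueness, $V_n\to\one_E$. We normalise the eigenfunctions $v_n$ by $Q(u,v_n-u)=0$, so that $v_n\to u$. Since $2J(u)=\alpha\int V_n$, we have the identity
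$$\Lambda(\O,V_n)\int_\O v_n^2=2\big(J(v_n)-J(u)\big)+\alpha\int_\O|V_n-\one_{\{v_n>1\}}|\,|v_n^2-1|.$$

By Taylor's formula, Lemma \ref{Le:Forms}(i) and Proposition \ref{Pr:Coer},
$$J(v_n)-J(u)\ge c\Vert v_n-u\Vert_{H^1}^2\ge c'\Vert\one_{\{v_n>1\}}-\one_E\Vert_{L^1}^2.$$
Let $\delta_n:=\Vert V_n-\one_{\{v_n>1\}}\Vert_{L^1}$. As $|\{|v_n-1|<\e\}|\le C\e$, the last integral in the identity is at least $\e(\delta_n-C\e)$ for every $\e>0$, hence at least $\delta_n^2/(4C)$. The triangle inequality now gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th:Turnpike}]
We return to the original variables. Let $\overline y$ be the state for the static control $\one_{E^*}$, and let $u$ be the associated eigenfunction with $\max u=1$. By optimality and the $L^2$ energy estimate,
$$e^{-\overline\lambda T}\int_\O y_0u=\int_\O\overline y(T)u\le\int_\O y_{\mathcal V_T^*}(T)\le|\O|^{1/2}\Vert y_0\Vert_{L^2}\exp\Big(-\int_0^T\lambda(\mathcal V_T^*(t,\cdot))\,dt\Big).$$
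So $\int_0^T(\lambda(\mathcal V_T^*(t,\cdot))-\overline\lambda)\,dt$ is bounded independently of $T$, and Theorem \ref{Th:Quanti} applies.
\end{proof}

\section{Conclusion}
In convex planar domains and in the survival regime, the optimal set is unique, smooth and non-degenerate, so the stability and turnpike estimates of \cite{MRB} hold without further hypotheses. Two planar questions remain. We have not proved that $E^*$ is convex. We have also not treated the case $\overline\lambda>0$, where the proof of Lemma \ref{Le:W} breaks down because it uses $\beta\ge0$.

\appendix
\section{Proof of technical results}
\subsection{Proof of Lemma \ref{Le:Reg}}
The argument is a version of the logarithmic instability of \cite{MW,CKT}.

We have $\Lambda(\O,V)=0$, and $\Lambda\ge0$ for nearby potentials of the same mass; otherwise some mass could be removed. In particular $V\not\equiv1$. By the Rayleigh quotient, $V$ maximises $\int\tilde Vu^2$ among the potentials $\tilde V$ of the same mass, where $u$ is its eigenfunction. After normalising $u$, we get $V=1$ on $\{u>1\}$ and $V=0$ on $\{u<1\}$.

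The set $\{u>1\}$ is non-empty, as otherwise $u$ would be subharmonic. Hopf's lemma, in a maximal disc of this set, gives a point $x_1$ with $u(x_1)=1$ and $\n u(x_1)\ne0$. It remains to exclude a point $x_2$ with $u(x_2)=1$ and $\n u(x_2)=0$.

Let $S_\e:=\mathbb B(x_2,\rho)\cap\{|u-1|\le\e\}$. We claim that $\liminf_{\e\to0}|S_\e|/\e\ge c_0>0$, with $c_0$ independent of small $\rho$.
\begin{itemize}
\item Suppose that every circle of radius $t<\rho$ about $x_2$ meets $\{u=1\}$. On such a circle $|\n u|\le Ct\log(1/t)$. By Fatou's lemma, the lower limit is at least $\int_0^\rho dt/(Ct\log(1/t))=\infty$.
\item Suppose that $u<1$ on one of these circles; the case $u>1$ is symmetric. For $l<1$ close to $1$, the part $D_l$ of $\{u>l\}$ inside the circle is non-empty and does not touch it. For a.e. such $l$,
$$4\pi|D_l|\le\int_{\partial D_l}q\int_{\partial D_l}\frac1q\le\Vert\Delta u\Vert_{L^\infty}|D_l|\int_{\partial D_l}\frac1q.$$
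The claim follows from the coarea formula.
\end{itemize}

Fix $0<K<c_0/2$. For small $\e$, we can either add a mass $K\e$ to $V$ in $S_\e$, or remove it. We compensate near $x_1$, inside $\{|u-1|\le CK\e\}$, and call $\delta V$ the total change. Let $\phi$ be the logarithmic cut-off equal to $1$ on $\mathbb B(x_2,\rho)$ and to $0$ outside $\mathbb B(x_2,\sqrt\rho)$. Put $v:=u\pm2\e\phi$, with the sign $+$ if mass was added in $S_\e$. Since $\int\delta V=0$,
$$0\le\int_\O|\n v|^2+(\beta-\alpha V)v^2-\alpha\int_\O\delta V\,(v^2-1)\le\e^2\big(C\Vert\phi\Vert_{H^1}^2-\alpha K+CK^2\big).$$
Choosing $K$ small and then $\rho$ small gives a contradiction. So $\{u=1\}$ is a regular level set, and $V=\one_{\{u>1\}}$.\qed

\subsection{Proof of Lemma \ref{Le:Forms}}
Near $\Gamma$ we use coordinates $(y,z)$, where $y$ is the projection on $\Gamma$ and $z=u-1$. The area element is $\varrho\,dy\,dz$, with $\varrho$ Lipschitz and $\varrho(y,0)=1/q$. By H\"older's inequality along the normals,
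\begin{equation}\label{Eq:Trace}
\Big\Vert\sup_{|z|\le\e}|\psi(\cdot,z)-\psi(\cdot,0)|\Big\Vert_{L^p(\Gamma)}\le C\e^{1-1/p}\Vert\n\psi\Vert_{L^p}.
\end{equation}

(i) As $v\to u$, we have $\partial_zv\to1$ uniformly near $\Gamma$. So $\{v=1\}$ is a graph $z=\zeta(y)$ with $|\zeta(y)|\le2|v-u|(y,0)$. This gives the two measure estimates. On the graph, $d\ell/|\n v|=\varrho\,dy/\partial_zv$. The formula for the second derivative of $J$ follows by differentiating in these coordinates. The convergence of $Q_v$ follows from \eqref{Eq:Trace} with $p=2$.

(ii) Write $f(t)=-\beta t+\alpha(t-1)^++\alpha\one_{\{t>1\}}$. We have $\Vert\phi\Vert_{\mathscr C^{1/2}}\le C\e$. The remainder of the second term is $O(\e)$, and is supported in $\{|z|\le C\e\}$.

On each normal, the sets $\{z+\phi(y,z)>0\}$ and $\{z+\phi(y,0)>0\}$ differ by a length $O(\e^{3/2})$. The set $\{0\le z+\phi\le\e^2\}$ obeys the same bound. For $\Vert\psi\Vert_{W^{1,4/3}}\le1$, estimate \eqref{Eq:Trace} with $p=4/3$ then gives
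$$\int_\O(\one_{\{u+\phi>1\}}-\one_E)\psi=\int_\Gamma\frac{\phi\psi}q\,d\ell+O(\e^{5/4}).$$
The other errors are smaller.\qed

\subsection{Proof of Lemma \ref{Le:Branch}}
(i) Let $u_n$ be the sequence. If $\Vert u_n\Vert_\infty\to\infty$, then $u_n/\Vert u_n\Vert_\infty$ subconverges to a non-zero, non-negative solution of a linear equation with bounded potential. This limit is positive, so $\one_{E_n}\to1$ and $\lambda^D(\O_0)=1$, which is excluded. So, up to a subsequence, $u_n\to u>0$ in $\mathscr C^1$, and smoothly near the boundary.

By Lemma \ref{Le:Nodal}(ii), $\Gamma_n$ is a Jordan curve. It encloses an area at least $A(\O_{s_n})\ge c$, and it stays away from the boundary. Suppose that $\n u_n(x_n)\to0$ for some $x_n\in\Gamma_n$. Fix $\chi\in\mathscr C_c^\infty(1;2)$ with $\chi\ne0$, and set
$$\phi_R(x):=\chi\big(R^{-1}\log(1/|x-x_n|)\big).$$
Then $\Vert\phi_R\Vert_{H^1}^2=O(1/R)$. The curve $\Gamma_n$ meets each small circle about $x_n$, so
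$$\liminf_{n\to\infty}\int_{\Gamma_n}\frac{\phi_R^2}{|\n u_n|}\,d\ell\ge\int\frac{\chi(R^{-1}\log(1/t))^2}{Ct\log(1/t)}\,dt.$$
The right-hand side is positive and independent of $R$. For large $R$, and then large $n$, the functions $\phi_R$ and $\phi_{2R}$ are negative directions with disjoint supports. This contradicts stability, so $|\n u_n|\ge c$ on $\Gamma_n$.

Near a point of the closed set $\{u=1,\ \n u=0\}$, the function $u_n-1$ therefore has one sign. By the strong maximum principle, $u\equiv1$ near that point. This set is thus open, hence empty, and $u$ is a regular solution. By Lemma \ref{Le:Forms}(i), the forms $\QQ$ converge in norm, so $u$ is stable.

(ii) After pulling back to $\O_0$, the equation for $u+\phi$ reads
$$L_s\phi=e_s+f(u+\phi)-f(u)-f'(u)\phi.$$
Here $e_s=se+O(s^2)$ in $W^{-1,4}$, and $L_s\to L$ as operators from $W_0^{1,4}$ to $W^{-1,4}$. By Proposition \ref{Pr:Key} and the Fredholm alternative, $L$ is invertible.

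In the term $f(u+\phi)$, make $f$ continuous by linear interpolation on $[1;1+\delta]$, with $\delta\le s^2$. By Lemma \ref{Le:Forms}(ii), applying $L_s^{-1}$ to the right-hand side maps a ball $\{\Vert\phi\Vert_{W^{1,4}_0}\le C|s|\}$ into itself. This ball is compact for uniform convergence, and the map is continuous for it. Schauder's theorem gives a fixed point.

Let $\delta\to0$. We obtain functions $u_s$, bounded in every $W^{2,p}$, that solve the equation outside $\{u_s=1\}$. Since $u_s\to u$ in $\mathscr C^1$ as $s\to0$, they are positive, and they are regular solutions. The equation gives $(u_s-u)/s\to L^{-1}e$ in $W^{1,4}$. Near the boundary the equation is linear, so the convergence is smooth there. The Eulerian derivative $w=L^{-1}e-X\cdot\n u$ has the stated properties. Local uniqueness follows from \eqref{Eq:Diff}, Lemma \ref{Le:Forms}(i) and the invertibility of $L$.

By Proposition \ref{Pr:Key}, $\QQ$ is coercive on a subspace of codimension three. For small $s$, the same holds for the form at $u_s$, whose kernel contains $\partial_1u_s$ and $\partial_2u_s$. A two-dimensional negative subspace would then produce a four-dimensional non-positive one, which is impossible. Hence $u_s$ is stable.\qed

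\end{document}
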